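\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bPr}{\mathsf{Pr}}
\newcommand{\ed}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sLP}{\sigma_{\rm LP}}
\newcommand{\sSDP}{\sigma_{\rm SDP}}

\begin{document}

\title{Semidefinite lifting strictly raises the LP decoding threshold\\
of large-degree random LDPC codes on the Gaussian channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman, Wainwright and Karger (IEEE Trans. Inf. Th., 2005) asked whether
Linear Programming (LP) decoding can be improved by tightening the
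relaxation. We prove that a tightening of polynomial size can move the
asymptotic decoding threshold. Consider random regular LDPC codes with
sufficiently large variable degree $d$ and check degree $d<k\leq d^2$.
On the Gaussian channel, one round of semidefinite lift-and-project has a
strictly larger threshold than the LP decoder. As an application, we obtain
the same separation on suitable finely quantized Gaussian channels, which are
discrete and LLR-bounded. The gain we establish is independent of the block
length but very small. Small degrees and the binary symmetric channel are not
covered.
\end{abstract}

\section{Introduction}

The LP decoder of Feldman {\em et al.}~\cite{Fel03,FWK05} minimizes the
Maximum Likelihood (ML) objective over a polytope which contains the code.
When its output is a codeword, that codeword is certified to be the ML one.
Any tighter convex relaxation keeps this property, and two ways of tightening
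were proposed in~\cite{FWK05}: redundant parity checks and lift-and-project.
Arora, Daskalakis and Steurer~\cite{ADS12} asked again whether linear or
semidefinite hierarchies improve the decoder.

The asymptotic answers for LDPC codes have been negative. Bazzi and
Audah~\cite{BA15} showed that redundant checks leave the threshold on the
Binary Symmetric Channel (BSC) unchanged, for asymptotically strong and rigid
graphs of bounded check degree. Bazzi and Abou-Faycal~\cite{BAF15} carried
this over to discrete Memoryless, Symmetric and LLR-Bounded (MSB) channels.
Both proofs rest on the LP excess technique of~\cite{BGU14}: the excess that
a slightly better channel provides is enough to replace the added
constraints. Ghazi and Lee~\cite{GL15} showed that, on random regular codes
of check degree $k$, linearly many Sherali--Adams rounds correct only an
$O(1/k)$ fraction of errors, and so do linearly many Lasserre rounds for
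infinitely many $k$. This bounds the size of a gain but does not decide
whether there is one.

In this paper we show that one round of semidefinite lifting creates a
constant amount of excess, and therefore raises the threshold, for random
regular codes of large degree on the Gaussian channel. We are not aware of an
earlier proof that a polynomial-size tightening changes the LP threshold of a
regular LDPC ensemble on a memoryless channel.

Sections \ref{sc:model}--\ref{sc:sdp} describe the setting and the two
decoders. Section \ref{sc:main} contains the main theorem and its proof.
Section \ref{sc:app} treats quantized channels.

\subsection{Codes and channel model}\label{sc:model}

Fix integers $d<k$. Let $G$ be a uniformly random simple Tanner graph with
$n$ variables of degree $d$ and $m=dn/k$ checks of degree $k$. The design
rate is $1-d/k$. We write $V$ for the set of variables, $N(\cdot)$ for
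neighborhoods, and $\ed(\Phi,T)$ for the number of edges between a set of
checks $\Phi$ and a set of variables $T$. An event holds {\em with high
probability} (w.h.p.) if its probability over the graph and the noise tends
to $1$ as $n\to\infty$, with $d$ and $k$ fixed.

The $\sigma$-AWGN channel adds independent $\mathcal N(0,\sigma^2)$ noise to
the symbols $(-1)^{x_i}$. Both decoders below are symmetric with respect to
the code, so we assume that $\vzero$ is sent. Up to a positive factor, the
Log-Likelihood-Ratio (LLR) vector is then
\[
\gamma=\vone-\sigma g,
\]
where $g\in\R^n$ is a standard Gaussian vector independent of $G$.

\subsection{LP decoding}\label{sc:lp}

The fundamental polytope $P$ consists of the $x\in[0,1]^n$ whose restriction
to each check is a convex combination of even-weight binary vectors. Its
conic hull is~\cite{FWK05,KV03}
\[
K=\Big\{\omega\in\R_{\geq0}^n:\ \omega_i\leq\sum_{j\in N(c)\setminus\{i\}}\omega_j
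\ \mbox{ for every check $c$ and every $i\in N(c)$}\Big\}.
\]
We call the elements of $K$ {\em pseudocodewords}. The {\em mass} of
$S\subset V$ is $\omega(S)=\sum_{i\in S}\omega_i$, and $K_1$ is the set of
pseudocodewords of total mass $1$.

A decoder which minimizes $\ip{\gamma}{x}$ over a convex set {\em succeeds}
if $\vzero$ is the only minimizer. As in~\cite{BGU14,BAF15}, it succeeds
{\em with excess $\xi$} if it succeeds on $\gamma-\xi\vone$. Its {\em
threshold} is the supremum of the $\sigma$ for which it succeeds w.h.p. The
LP decoder minimizes over $P$, and we denote its threshold by $\sLP$. It
succeeds if and only if $\sigma W<1$, where
\[
W=\max_{\omega\in K_1}\ip{g}{\omega}.
\]

\subsection{SDP decoding}\label{sc:sdp}

\begin{definition}[Semidefinite lift]\label{def:sdp}
Let $P_+$ be the set of $x\in P$ for which there is a symmetric $n\times n$
matrix $M$, with diagonal $x$ and columns $M_1,\dots,M_n$, such that:
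\begin{itemize}
\item[a)] $M-xx^T$ is positive semidefinite;
\item[b)] $M_i\in x_iP$ and $x-M_i\in(1-x_i)P$ for every variable $i$;
\item[c)] for every check $c$, there is a random even-weight vector
$z\in\{0,1\}^{N(c)}$ with $\E[z_iz_j]=M_{ij}$ for all $i,j\in N(c)$.
\end{itemize}
\end{definition}

This is a Semidefinite Program (SDP) with one matrix inequality of order
$n+1$ and, for fixed degrees, $O(n^2)$ variables and linear constraints.
Every codeword $x$ is feasible, with $M=xx^T$. The conditions are preserved
by flipping the coordinates in the support of a codeword.

All three conditions are imposed by one round of the Lov\'asz--Schrijver
operator $N_+$~\cite{LS91} on the LP of~\cite{FWK05}, written with one
auxiliary variable per check and local codeword. Conditions (a) and (b) are
part of the definition of $N_+$. Condition (c) holds because conditioning on
a local codeword fixes the bits of its check. Our results therefore apply to
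$N_+$ and to every stronger relaxation.

The {\em SDP decoder} minimizes $\ip{\gamma}{x}$ over $P_+$, and we denote
its threshold by $\sSDP$. It succeeds whenever $\sigma W_+<1$, where
\[
W_+=\sup_{x\in P_+\setminus\{\vzero\}}\frac{\ip{g}{x}}{\|x\|_1}\leq W .
\]

\section{SDP excess theorem}\label{sc:main}

\begin{theorem}\label{th:main}
{\em (Trading a semidefinite round for excess)}
There are absolute constants $d_0$ and $C$ such that, for all
$d_0\leq d<k\leq d^2$, there is a constant
$\eta\geq\exp(-\exp(C\ln^2d))$ for which w.h.p.
\[
W_+\leq W-\eta .
\]
Consequently:
\begin{itemize}
\item[I)] For each $\sigma>0$, the following holds w.h.p. on the
$\sigma$-AWGN channel: if the LP decoder succeeds, then the SDP decoder
succeeds with excess $\sigma\eta$.
\item[II)] We have $0<\sLP<\infty$ and $1/\sSDP\leq1/\sLP-\eta$. In
particular, $\sSDP>\sLP$.
\end{itemize}
\end{theorem}

The theorem covers every rational design rate in $(0,1)$, provided that the
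degrees are large enough. Its proof does not compute either threshold.
Instead, it separates the two relaxations by the shape of their nearly
optimal points. Call $v\in K$ {\em $B$-flat} if
$\|v\|_\infty\leq B\|v\|_1/n$. We show that flat pseudocodewords are never
nearly optimal for the LP, because the cone allows tall peaks on the rare
variables with very negative LLR. We also show that a nearly optimal point of
the SDP has a flat part of substantial mass, namely a column of $M$.

{\bf Notations.} From now on, $d<k\leq d^2$ and $d$ is larger than a suitable
absolute constant. The letter $C$ denotes absolute constants. Put
\[
\ell=\ln d,\qquad \nu=n/k .
\]
Thus $m=d\nu$, and a set of $a\nu$ variables has on average $a$ members in a
check. We omit the rounding of set sizes which are linear in $n$. Define $t$
by $\bPr[g_1>t]=1/k$, so that $\ell\leq t^2\leq4\ell$. Define the {\em costs}
and their level sets by
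\[
u_i=t(t-g_i),\qquad V_s=\{i:u_i\leq s\}.
\]
On $K_1$ we have $\ip{g}{\omega}=t-\ip{u}{\omega}/t$. We call $\omega\in K_1$
{\em cheap} if $\ip{u}{\omega}\leq10^{-3}\ln\ell$.

The theorem follows from three lemmas.

\begin{lemma}\label{lm:cheap}
{\em (Cheap pseudocodewords exist)} W.h.p.:
\begin{itemize}
\item[a)] $\sum_i\omega_i\max(-u_i,0)\leq C$ for every $\omega\in K_1$;
\item[b)] some $\omega^\circ\in K_1$ satisfies
$\|\omega^\circ\|_\infty\leq1/\nu$ and
$\ip{u}{\omega^\circ}\leq10^{-3}\ln\ell-1$.
\end{itemize}
In particular, $|W-t|\leq1$.
\end{lemma}

\begin{lemma}\label{lm:flat}
{\em (Flat pseudocodewords are not optimal)} For each $1\leq B\leq d^3$,
there is a constant $\theta\geq\exp(-\exp(C\ell^2))$ such that, w.h.p., every
$B$-flat $v\in K$ satisfies $\ip{g}{v}\leq(W-\theta)\|v\|_1$.
\end{lemma}

\begin{lemma}\label{lm:column}
{\em (Cheap SDP points have a flat column)} W.h.p. the following holds. Let
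$x\in P_+\setminus\{\vzero\}$, with matrix $M$, and assume that $x/\|x\|_1$
is cheap. Then some column $M_i$ is $d^3$-flat and satisfies
$\|M_i\|_1\geq\|x\|_1/(4\ell)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\theta$ from Lemma \ref{lm:flat} with $B=d^3$, and let
$\eta=\min\{1/t,\theta/(4\ell)\}$. Consider a nonzero $x\in P_+$. If
$x/\|x\|_1$ is not cheap, its cost exceeds that of $\omega^\circ$ by at least
$1$, so $\ip{g}{x}\leq(W-1/t)\|x\|_1$. Otherwise, let $M_i$ be the column
given by Lemma \ref{lm:column}. Both $M_i$ and $x-M_i$ lie in $K$ by
Definition \ref{def:sdp}(b). Hence
\[
\ip{g}{x}\leq(W-\theta)\|M_i\|_1+W\|x-M_i\|_1
\leq\Big(W-\frac{\theta}{4\ell}\Big)\|x\|_1 .
\]
This proves that $W_+\leq W-\eta$.

It follows that $\ip{\gamma-\sigma\eta\vone}{x}\geq(1-\sigma W)\|x\|_1$ on
$P_+$, which gives (I). The bound $|W-t|\leq1$ gives
$t-1\leq1/\sLP\leq t+1$. For each $\sigma<\sLP$, w.h.p. $W<1/\sigma$ and thus
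$W_+<1/\sigma-\eta$. Letting $\sigma$ increase to $\sLP$ gives (II).
\end{proof}

We prove properties of $G$ in the configuration model, where the $dn$
variable sockets are matched to the $dn$ check sockets by a uniformly random
bijection. The resulting graph is simple with probability bounded away from
zero, so statements which hold w.h.p. transfer to $G$ (see~\cite{Wor99}). We
use two elementary facts.
\begin{itemize}
\item[(F1)] Any $y$ given variable sockets all land in a given
$\varphi$-fraction of the check sockets with probability at most $\varphi^y$.
The same is true for the unmatched sockets after some edges are exposed.
\item[(F2)] Split the nodes on one side into three fixed classes of linear
size. The classes seen by the sockets on the other side are distributed as
i.i.d. labels conditioned on their totals, an event of probability
$n^{-O(1)}$. We may thus compute with i.i.d. labels at the price of a factor
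$n^{O(1)}$.
\end{itemize}

\subsection{Cheap pseudocodewords}

We begin with a quantitative form of the asymptotic strength property
of~\cite{BA15}. As in~\cite{FMS07,BA15}, it comes from expansion.

\begin{lemma}\label{lm:spread}
W.h.p., for all $\omega\in K_1$, $S\subset V$ and $f\in\R^n$,
\begin{equation}\label{eq:spread}
\omega(S)\leq8\Big(\frac{|S|}{\nu}\Big)^{1/10}
\end{equation}
and
\begin{equation}\label{eq:holder}
|\ip{f}{\omega}|\leq C\Big(\frac1\nu\sum_i|f_i|^{21}\Big)^{1/21}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_0=e^{-20}$ and
$\varepsilon(\varphi)=\max\{\varphi^{1/10},d^{-1/2}\}$. We claim that w.h.p.,
for every $T\subset V$ and every set of checks $\Phi$ with
$\varphi:=|\Phi|/m\leq\varphi_0$,
\begin{equation}\label{eq:mix}
\ed(\Phi,T)\leq\varepsilon(\varphi)\,d\,|T|+\tfrac32|\Phi| .
\end{equation}
In a violating pair both sets are nonempty and $|T|\geq|\Phi|/d$, so
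$n/|T|\leq k/\varphi$. The number of pairs with given sizes is therefore at
most
\[
(e/\varphi)^{|\Phi|}(ek/\varphi)^{|T|}\leq\varphi^{-1.05|\Phi|-(2+2\ell)|T|}.
\]
Let $y$ be the least integer exceeding the right side of (\ref{eq:mix}). By
(F1), a given pair violates (\ref{eq:mix}) with probability at most
\[
\binom{d|T|}{y}\varphi^y\leq(e\varphi^{0.9})^y\leq\varphi^{0.85y}.
\]
Since $y\geq\sqrt d\,|T|+1.5|\Phi|$, the product of the two bounds is at most
$\varphi^{0.2|\Phi|+|T|}$. Its sum over all sizes is $O(1/m)$, which proves
the claim.

Let $\mu(a)$ be the largest $\omega$-mass of a set of at most $a\nu$
variables. Let $a\leq\varphi_0$, $|S|\leq a\nu$ and $\Phi=N(S)$. Then
$|\Phi|\leq am$ and $|N(\Phi)|\leq d^3a\nu$. For $\tau>0$, apply
(\ref{eq:mix}) to $T_\tau=\{j\in N(\Phi):\omega_j>\tau\}$ and
$\Phi\cap N(T_\tau)$. Integrating over $\tau$, we get
\[
\sum_{c\in\Phi}\omega(N(c))\leq\varepsilon(a)\,d\,\mu(d^3a)
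+\frac32\sum_{c\in\Phi}\max_{j\in N(c)}\omega_j .
\]
Each maximum is at most $\omega(N(c))/2$ because $\omega\in K$, and the left
side is at least $d\,\omega(S)$. Hence $\mu(a)\leq4\varepsilon(a)\mu(d^3a)$.

The bound $\mu(a)\leq8a^{1/10}$ is trivial for $a>\varphi_0$. For
$d^{-5}\leq a\leq\varphi_0$ it follows from $\mu(a)\leq4\varepsilon(a)$. For
$a<d^{-5}$ it follows from the same bound at $d^3a$, because
$4d^{-1/2}d^{3/10}\leq1$. Induction gives (\ref{eq:spread}).

The $r$-th largest entry of $\omega$ is thus at most $8r^{-0.9}\nu^{-0.1}$,
and it is at most $1/\nu$ if $r>\nu$. Therefore
$\sum_i\omega_i^{21/20}\leq C\nu^{-1/20}$, and H\"older's inequality gives
(\ref{eq:holder}).
\end{proof}

Let $q(s)=k\,\bPr[u_1\leq s]$. For each fixed $s$, w.h.p.
$q(s)\nu/2\leq|V_s|\leq2q(s)\nu$. Moreover,
\begin{equation}\label{eq:q}
q(s)\leq e^{s}\quad(s\leq0),\qquad
e^{s-s^2/(2t^2)}\leq q(s)\leq e^{2s}\quad(s\geq0).
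\end{equation}
The first two bounds follow by shifting the Gaussian density by $s/t$. The
third holds because the Gaussian tail is log-concave and its hazard rate at
$t$ is at most $2t$.

\begin{proof}[Proof of Lemma \ref{lm:cheap}]
By (\ref{eq:q}), $k\,\E[\max(-u_1,0)^{21}]\leq21!$. Part (a) follows from
(\ref{eq:holder}) and the law of large numbers.

For (b), we adapt the two-level pseudocodeword of Vontobel and
Koetter~\cite{VK06}. Let $s_1=\ln\ln\ell$ and $s_2=2\ln\ell$. By
(\ref{eq:q}), $q(s_1)\geq(\ln\ell)/2$ and $a:=q(s_2)\geq\ell^2/2$. Call a
check {\em poor} if it has at most $a/2+1$ neighbors in $V_{s_2}$. Given $G$,
the Chernoff bound shows that a check is poor with probability at most
$e^{-\ell^2/20}$. By Chebyshev's inequality, the set $Z$ of neighbors of poor
checks has w.h.p. at most $2de^{-\ell^2/20}n$ elements. Let
\[
v_i=\left\{\begin{array}{ll}
1&\mbox{ if } i\in V_{s_1}\cup Z,\\
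2/a&\mbox{ if } i\in V_{s_2}\setminus(V_{s_1}\cup Z),\\
0&\mbox{ otherwise.}\end{array}\right.
\]
On a poor check, all entries are $1$. On any other check, any $k-1$ entries
sum to at least $1$. Hence $v\in K$.

W.h.p. $\|v\|_1\geq|V_{s_1}|\geq\nu(\ln\ell)/4$ and
$\|u\|_2\leq C\ell\sqrt n$. It follows that
\[
\ip{u}{v}\leq s_1|V_{s_1}|+\frac{2s_2}{a}|V_{s_2}|+\sqrt{|Z|}\,\|u\|_2
\leq s_1\|v\|_1+4s_2\nu+\nu\leq(\ln\ln\ell+36)\|v\|_1 .
\]
Thus $\omega^\circ=v/\|v\|_1$ satisfies (b).
\end{proof}

By Lemma \ref{lm:cheap}(a) and Markov's inequality, w.h.p. every cheap
$\omega$ satisfies
\begin{equation}\label{eq:markov}
\omega(V\setminus V_s)\leq\frac{\ln\ell}{500\,s}\qquad\mbox{for all } s>0 .
\end{equation}
Put $S_0=V_{(\ln\ell)/20}$ and $a_0=80^{-10}$. Let $T_0(\omega)$ be a set of
$a_0\nu$ variables carrying the largest entries of $\omega$. By
(\ref{eq:q}), (\ref{eq:markov}) and (\ref{eq:spread}), w.h.p. every cheap
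$\omega$ satisfies
\begin{equation}\label{eq:S0}
\nu\leq|S_0|\leq2\ell^{0.1}\nu,\qquad\omega(S_0)\geq0.96,\qquad
\omega(T_0(\omega))\leq0.1 .
\end{equation}

\subsection{Flat columns}

By (\ref{eq:S0}), a cheap pseudocodeword lives mostly on a set which is much
smaller than the set of checks. Parity then forces more correlation between
neighbors than a random graph permits, unless the correlation is global. The
passage from local to global correlation is a standard idea in SDP
rounding~\cite{BRS11}. We implement it with Grothendieck's inequality, as
Gu\'edon and Vershynin~\cite{GV16} did for sparse random graphs. The
inequality states that, for every real square matrix $A$ and all vectors
$w_i$,
\begin{equation}\label{eq:groth}
\Big|\sum_{i,j}A_{ij}\ip{w_i}{w_j}\Big|
\leq2\,\|A\|_{\infty\to1}\max_i\|w_i\|_2^2,
\end{equation}
where $\|A\|_{\infty\to1}$ is the maximum of $y^TAy'$ over sign vectors
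$y,y'$.

\begin{proof}[Proof of Lemma \ref{lm:column}]
Call a check {\em crowded} if more than $\ell$ of its edges go to $S_0$. For
$i,j\in S_0$, let $A_{ij}$ count the ordered pairs of distinct sockets of a
common uncrowded check which are matched to $i$ and $j$, respectively.

We first show that $A$ is close to a constant matrix. Condition on $g$ and on
the set of check sockets matched to $S_0$. The $d|S_0|$ sockets of $S_0$ are
matched to this set by a uniformly random bijection. The entries of $A$ sum
to at most $\ell d|S_0|$. Hence the off-diagonal entries have a common mean
$\pi\leq2\ell d/|S_0|$, and the diagonal entries have mean $\pi(1-1/d)$.

For fixed sign vectors $y,y'$, a transposition of the bijection changes
$y^TAy'$ by at most $8\ell$. By Azuma's inequality, a deviation from the mean
larger than $16\ell\sqrt d\,|S_0|$ has probability at most $2e^{-2|S_0|}$.
There are $4^{|S_0|}$ pairs $(y,y')$, so w.h.p.
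\begin{equation}\label{eq:cut}
\|A-\pi\vone\vone^T\|_{\infty\to1}\leq17\ell\sqrt d\,|S_0| .
\end{equation}

Given $G$, a check is crowded with probability at most
$(e\ell^{0.1}/\ell)^\ell\leq d^{-40}$. Hence w.h.p. at most $2d^{-37}\nu$
variables are adjacent to crowded checks. By (\ref{eq:spread}), their mass is
at most $0.01$ under any element of $K_1$.

Now let $x$ and $M$ be as in the lemma. Put $\omega=x/\|x\|_1$ and
$\widetilde M=M/\|x\|_1$. Let $S$ be obtained from $S_0$ by removing
$T_0(\omega)$ and the neighbors of crowded checks. By (\ref{eq:S0}),
\[
\omega(S)\geq0.85,\qquad\omega_i\leq\frac1{a_0\nu}\quad\mbox{for all }i\in S .
\]
Consider an even-weight vector on a check, with $I$ ones inside $S$ and $O$
ones outside $S$. Then $I\leq I(I-1)+O$, since $I=1$ forces $O\geq1$. Take
expectations using Definition \ref{def:sdp}(c), and sum over the checks. This
gives
\[
\sum_{i,j\in S}A_{ij}\widetilde M_{ij}
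\geq d\,\omega(S)-d\,\omega(V\setminus S)\geq0.7\,d .
\]
By Definition \ref{def:sdp}(a), $\widetilde M$ is the Gram matrix of vectors
of squared lengths $\omega_i$. Replace the vectors outside $S$ by zero and
apply (\ref{eq:groth}) and (\ref{eq:cut}):
\[
\Big|\sum_{i,j\in S}(A_{ij}-\pi)\widetilde M_{ij}\Big|
\leq\frac{34\ell\sqrt d\,|S_0|}{a_0\nu}\leq C\ell^{1.1}\sqrt d\leq0.2\,d .
\]
Therefore $\sum_{i,j\in S}\widetilde M_{ij}\geq d/(2\pi)\geq|S_0|/(4\ell)$.

Definition \ref{def:sdp}(b) and the symmetry of $M$ give
$0\leq\widetilde M_{ij}\leq\omega_i$. So for some $i\in S$, the $i$-th column
of $\widetilde M$ has mass at least $1/(4\ell)$ and entries at most
$k/(a_0n)$. This column is $(4\ell k/a_0)$-flat, and $4\ell k/a_0\leq d^3$.
\end{proof}

\subsection{Raising peaks}

To prove Lemma \ref{lm:flat}, we will add finitely supported peaks to an
optimal pseudocodeword. The base of a peak must rest on checks which already
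carry mass. The next lemma shows that nearly all checks do, and the one after
it provides a region in which to build. Put $b=\ell/4$ and $h=1/(\ell n)$.
Call a check {\em empty} for $\omega$ if $\omega_i<h$ for all its neighbors
$i$.

\begin{lemma}\label{lm:empty}
W.h.p., every cheap $\omega$ has fewer than $b\nu$ empty checks.
\end{lemma}

\begin{proof}
Let $a_\pm=\ell\pm\ell^{0.6}$. We first show that two properties hold w.h.p.

\medskip\noindent
{\em (i) For every set $U$ of $b\nu$ checks, at most $a_+\nu$ variables of
$V_{\sqrt\ell}$ have no neighbor in $U$.}

\smallskip
Condition on a vector $g$ with $|V_{\sqrt\ell}|\leq2e^{2\sqrt\ell}\nu$. There
are at most $e^{b\ell\nu}$ choices of $U$, and at most
$e^{2\sqrt\ell\,a_+\nu}$ subsets of $V_{\sqrt\ell}$ of size $a_+\nu$. By
(F1), such a subset avoids $U$ with probability at most
$(1-b/d)^{da_+\nu}\leq e^{-ba_+\nu}$. The product of these three bounds is at
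most $\exp\big((4\ell^{1.5}-\ell^{1.6}/4)\nu\big)=o(1)$.

\medskip\noindent
{\em (ii) Let $T_0\subset T_1\subset V$ be any sets of sizes $a_0\nu$ and
$a_-\nu$. Let $\Psi$ be the set of checks which have exactly one edge to
$T_1$, that edge going to $T_0$. Then $\psi:=|\Psi|/\nu\geq\ell^3$, and}
\begin{equation}\label{eq:psi}
\ed(\Psi,T)\leq20\psi|T|+|\Psi|\qquad\mbox{\em for all }T\subset V\setminus T_1 .
\end{equation}

There are at most $e^{2\ell^2\nu}$ pairs $(T_0,T_1)$. Fix one. With i.i.d.
labels, the checks belong to $\Psi$ independently, each with probability
\[
a_0(1-a_-/k)^{k-1}\geq\frac{a_0e^{\ell^{0.6}}}{2d}\geq\frac{2\ell^3}{d}.
\]
By (F2) and the Chernoff bound,
$\bPr[\psi<\ell^3]\leq n^{O(1)}e^{-\ell^3\nu/4}$.

Now expose the edges at $T_1$, and assume that $\psi\geq\ell^3$. At most a
fraction $2\psi/d$ of the unmatched check sockets belong to $\Psi$. By (F1),
for each integer $y\geq20\psi|T|$,
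\[
\bPr[\ed(\Psi,T)\geq y]\leq(2e\psi|T|/y)^y\leq e^{-y}.
\]
Summing over $T$, we see that (\ref{eq:psi}) fails with probability at most
$e^{-|\Psi|}(1+e^{-20\psi})^n\leq e^{(1-\ell^3)\nu}$. A union bound over the
pairs proves (ii).

\medskip
Suppose that a cheap $\omega$ has a set $U$ of $b\nu$ empty checks. Then
$\omega(N(U))\leq nh=1/\ell$. By (i) and by (\ref{eq:markov}) with
$s=\sqrt\ell$, the $a_+\nu$ largest entries of $\omega$ have total mass at
least $1-\ell^{-0.4}$.

Let $T_0=T_0(\omega)$, and let $T_1\supset T_0$ carry the $a_-\nu$ largest
entries. Every entry outside $T_1$ is at most $2/(\ell\nu)$. Thus
\[
\omega(V\setminus T_1)\leq\ell^{-0.4}+(a_+-a_-)\nu\cdot\frac2{\ell\nu}=5\ell^{-0.4}.
\]
By (\ref{eq:S0}), some entry in $S_0\setminus T_0$ is at least
$0.4\,\ell^{-0.1}/\nu$. Hence so is every entry in $T_0$.

For each check in $\Psi$, take the inequality of $K$ which bounds the entry
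of its neighbor in $T_0$. Summing these inequalities and using
(\ref{eq:psi}), we obtain
\[
0.4\,\ell^{-0.1}\psi
\leq\int_0^{2/(\ell\nu)}\ed\big(\Psi,\{j\notin T_1:\omega_j>\tau\}\big)\,d\tau
\leq100\,\ell^{-0.4}\psi+\frac{2\psi}{\ell}.
\]
This is false for large $d$.
\end{proof}

\begin{lemma}\label{lm:core}
W.h.p., for every set $U_0$ of $b\nu$ checks, there is a set $R$ of at least
$\nu$ variables such that $N(R)\cap U_0=\emptyset$ and every check in $N(R)$
has at least three neighbors in $R$.
\end{lemma}

\begin{proof}
Fix disjoint sets $U_0,U_1$ of $b\nu$ checks each. Count the variables which
have exactly one edge to $U_0\cup U_1$, that edge going to $U_1$. With i.i.d.
labels, this count is binomial with mean
$nb(1-2b/d)^{d-1}\geq b\sqrt d\,\nu/2$. By (F2), it is at most $2b\nu$ with
probability at most $n^{O(1)}e^{-b\sqrt d\,\nu/16}$. There are at most
$e^{2b\ell\nu}$ pairs $(U_0,U_1)$, so w.h.p. the count exceeds $2b\nu$ for
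all of them.

Start with $U=U_0$. As long as some check outside $U$ has at most two
neighbors in $V\setminus N(U)$, add it to $U$. Suppose that $b\nu$ checks get
added, and let $U_1$ consist of the first $b\nu$. A variable whose only edge
to $U_0\cup U_1$ goes to $c\in U_1$ was outside $N(U)$ just before $c$ was
added. There are thus at most $2b\nu$ such variables, a contradiction.

So the process stops with $|U|<2b\nu\leq m/2$. Each check outside $U$ has at
least three neighbors in $R=V\setminus N(U)$, and hence
$|R|\geq3m/(2d)\geq\nu$.
\end{proof}

The last step uses the device behind the LP excess
lemma~\cite{BGU14,BAF15}: we view the channel as a milder one, distorted at
independent Bernoulli positions by outputs with negative LLR. The peaks
resemble the canonical completions of~\cite{KV03}, but they have bounded
radius.

\begin{proof}[Proof of Lemma \ref{lm:flat}]
Let $r$ be the least integer such that $H:=2^r/\ell\geq10kB$. Put
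\[
J=(dk)^{r+1},\qquad L=6tHJ,\qquad\theta=\bPr[g_1>L].
\]
Then $r\leq C\ell$, $L\leq\exp(C\ell^2)$ and
$e^{-L^2}\leq\theta\leq e^{-L^2/2}$.

We sample $g$ from three independent objects. The vector $g'$ has i.i.d.
standard Gaussian entries conditioned to be at most $L$. The vector $g''$ has
i.i.d. standard Gaussian entries conditioned to exceed $L$. The set $D$
contains each variable independently with probability $\theta$. Set $g=g''$
on $D$ and $g=g'$ elsewhere. The vector $\delta=g-g'$ is nonnegative, and
w.h.p. $\|\delta\|_1\leq3L\theta n$.

Let $\omega'$, a function of $(G,g')$, attain
$W'=\max_{\omega\in K_1}\ip{g'}{\omega}$. Every $B$-flat $v\in K_1$ satisfies
\begin{equation}\label{eq:upper}
\ip{g}{v}\leq W'+\|\delta\|_1\|v\|_\infty\leq W'+3BL\theta .
\end{equation}
It is therefore enough to show that w.h.p. $W\geq W'+4BL\theta$.

We have
\[
\ip{g}{\omega'}\geq\ip{g'}{\omega'}\geq\ip{g'}{\omega^\circ}
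\geq\ip{g}{\omega^\circ}-3L\theta k\geq\ip{g}{\omega^\circ}-1/t,
\]
so $\omega'$ is cheap. By Lemmas \ref{lm:empty} and \ref{lm:core}, w.h.p.
there is a set $R$ of at least $\nu$ variables such that each check in $N(R)$
has three or more neighbors in $R$ and is not empty for $\omega'$. These
requirements involve only $G$ and $\omega'$. We may thus choose $R$ as a
function of $(G,g')$, with $R=\emptyset$ if no such set exists. In
particular, $D$ is independent of $(G,g',R)$.

Call two variables {\em adjacent} if they share a check. For $i\in R$, let
$\rho(i)$ be the distance from $i$ to $D\cap R$ along paths of adjacent
variables inside $R$. Define
\[
\widehat\omega_i=\left\{\begin{array}{ll}
\max\{\omega'_i,\ 2^{r-\rho(i)}h\}&\mbox{ if } i\in R\mbox{ and }\rho(i)\leq r,\\
\omega'_i&\mbox{ otherwise.}\end{array}\right.
\]
We claim that $\widehat\omega\in K$. No entry has decreased, so only the
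inequalities which bound a raised entry $\widehat\omega_i>\omega'_i$ need to
be verified. If $\rho(i)<r$, every check of $i$ has two other neighbors in
$R$, and both have value at least $\widehat\omega_i/2$. If $\rho(i)=r$, then
$\omega'_i<\widehat\omega_i=h$. No check of $i$ is empty, so each has another
neighbor of value at least $h$. This proves the claim.

Hence $\ip{g-W\vone}{\widehat\omega}\leq0$, which can be rewritten as
\begin{equation}\label{eq:gain}
W-W'\geq\ip{\delta}{\widehat\omega}+\ip{g'-W\vone}{\widehat\omega-\omega'} .
\end{equation}
Let $F_o$ be the set of variables within $r$ adjacency steps of $o$ in $G$,
so that $|F_o|\leq J$. W.h.p. $\|g'\|_1\leq n$ and $\|g'\|_2^2\leq2n$. Apply
Chebyshev's inequality conditionally on $(G,g')$. All the relevant variances
are $O(n)$, so w.h.p.
\[
|D|\leq2\theta n,\qquad|D\cap R|\geq\frac{\theta n}{2k},\qquad
\sum_{o\in D}|g'_o|\leq2\theta n,\qquad
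\sum_{o\in D}\sum_{i\in F_o}|g'_i|\leq2J\theta n .
\]
On $D\cap R$ we have $\widehat\omega_o\geq H/n$ and
$\delta_o\geq L-g'_o\geq0$. The first term of (\ref{eq:gain}) is thus at
least
\[
H\theta\Big(\frac L{2k}-2\Big)\geq(5BL-2H)\theta .
\]
The vector $\widehat\omega-\omega'$ has entries in $[0,H/n]$ and is supported
on $\bigcup_{o\in D}F_o$. Since $|W|\leq t+1$, the second term of
(\ref{eq:gain}) is at least $-2(t+2)HJ\theta\geq-4tHJ\theta$. Altogether,
\[
W-W'\geq(5BL-6tHJ)\theta=(5B-1)L\theta\geq4BL\theta .
\]
Together with (\ref{eq:upper}), this gives
$\ip{g}{v}\leq W-BL\theta\leq W-\theta$ for every $B$-flat $v\in K_1$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[I)] The theorem is qualitative. Our $d_0$ is very large and our $\eta$
is very small, and we claim no practical gain.
\item[II)] Feldman, Koetter and Vontobel~\cite{FKV05} observed that large
LLRs can hurt the LP decoder, and they truncated the objective. Here the
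objective is unchanged, so the SDP decoder keeps the ML certificate.
\item[III)] We conjecture that $\sSDP>\sLP$ for all $3\leq d<k$.
\end{itemize}
\end{remark}

\section{Application to discrete MSB channels}\label{sc:app}

The proof of Lemma \ref{lm:flat} uses large LLRs, but their size does not
grow with $n$. The separation therefore survives quantization. It thus occurs
within the class of channels for which~\cite{BAF15} obtained the negative
result on redundant checks.

For a positive integer $z$, the {\em $z$-quantized $\sigma$-AWGN channel}
reports only the cell which contains the channel output. The cells are the
$2z^2$ intervals of length $1/z$ covering $[-z,z]$, together with the two
remaining rays. This channel is symmetric, its output alphabet is finite and
its LLRs are bounded.

\begin{theorem}\label{th:msb}
Let $d_0\leq d<k\leq d^2$. There is a $\sigma>0$ such that, for all
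sufficiently large constants $z$, the following holds for the random
$(d,k)$-regular code on the $z$-quantized $\sigma$-AWGN channel. The SDP
decoder succeeds w.h.p., whereas the failure probability of the LP decoder
does not tend to zero.
\end{theorem}

\begin{proof}
Let $1/\sigma=1/\sLP-\eta/2$, and let $\gamma=\vone-\sigma g$ be the
unquantized output. By the definition of $\sLP$, w.h.p.
$W\leq1/\sLP+\eta/4$. Theorem \ref{th:main} then gives, w.h.p.,
\begin{equation}\label{eq:good}
\ip{\gamma}{x}\geq\frac{\sigma\eta}4\|x\|_1\qquad\mbox{for all }x\in P_+ .
\end{equation}
Again by the definition of $\sLP$, the probability that
$W\geq1/\sLP-\eta/4$ does not tend to zero. On this event,
\begin{equation}\label{eq:bad}
\ip{\gamma}{\omega}\leq-\frac{\sigma\eta}4\qquad\mbox{for some }\omega\in K_1 .
\end{equation}

Let $\widehat\gamma$ be the LLR vector of the quantized channel, multiplied
by $\sigma^2/2$. The likelihood ratio of a cell is an average of the
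likelihood ratios of its points. Hence
$|\widehat\gamma_i-\gamma_i|\leq1/z$ on the bounded cells. On the two rays,
$|\widehat\gamma_i|\leq z+1+\sigma$, because the Gaussian hazard rate at
$y\geq0$ is at most $y+1$. It follows that
$\E|\widehat\gamma_1-\gamma_1|^{21}\to0$ as $z\to\infty$.

By (\ref{eq:holder}) and the law of large numbers, if $z$ is large enough
then w.h.p. $|\ip{\widehat\gamma-\gamma}{\omega}|\leq\sigma\eta/8$ for all
$\omega\in K_1$. Thus (\ref{eq:good}) implies that the SDP decoder succeeds
on $\widehat\gamma$, and (\ref{eq:bad}) implies that the LP decoder fails on
$\widehat\gamma$.
\end{proof}

The argument needs a fine quantizer with a wide range. It does not apply to
the BSC, for which we leave the question open.

\end{document}
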